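# A Short Proof of the Sample Complexity of Distributionally Robust Model-Based Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the main theorem of Shi and Chi (2022), which bounds the sub-optimality of pessimistic robust value iteration (DRVI-LCB) for tabular robust Markov decision processes with Kullback-Leibler uncertainty sets and partial data coverage. We give a short, self-contained proof in both the finite-horizon and the discounted setting, for the same algorithm under the same assumptions. The proof rests on two facts. A distribution lying just outside a KL ball can be brought inside by mixing it with the center. The penalty of DRVI-LCB depends only on the smallest positive transition count, so one Chernoff bound controls both the penalty and the estimation error, for all value functions at once. These facts replace the analysis of dual variables, the reduction to independent samples, and the leave-one-out and covering arguments. The proof also saves a logarithmic factor and shows that the data need not be subsampled.

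## 1 Introduction

In offline reinforcement learning (RL), a policy is learned from a fixed dataset that may miss much of the state-action space. In robust offline RL, the policy is also judged by its worst performance over a set of environments near the one that produced the data.

Shi and Chi (2022) showed that both difficulties can be met by subtracting a data-driven penalty from robust value iteration. Their algorithm takes a few lines to state, but its analysis combines convex duality with two different devices for restoring statistical independence. This raises a question:

> *Can the guarantees for DRVI-LCB be proved from convexity and a binomial tail bound alone?*

### 1.1 Challenges and premises in the analysis

The original proof addresses three obstacles.

- *Nonlinearity.* The worst-case expectation over a Kullback-Leibler (KL) ball is a nonlinear function of the center. It is studied in dual form, with separate cases according to whether the true and empirical multipliers vanish.
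- *Statistical dependence.* The value estimates depend on the empirical kernel that is applied to them. This is handled by reducing episodes to independent samples, and in the discounted setting by a net of leave-one-out models.
- *A random penalty.* The penalty involves a visit count and a smallest empirical transition probability, each of which gets its own estimate.

Two observations remove these obstacles.

- *Compare the balls directly.* If two centers agree entrywise up to a factor $e^\eta$, each ball of radius $\sigma$ lies inside the ball of radius $\sigma+\eta$ around the other center. Mixing with that center restores the radius. This comparison is the same for every value function, so dependence on the data is harmless.
- *Count transitions.* The visit count times the smallest positive empirical probability equals the smallest positive transition count. Transition counts are binomial, and their concentration controls the empirical kernel and bounds the penalty from both sides.

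### 1.2 Main contributions

We reprove the sample complexity guarantees of DRVI-LCB for robust Markov decision processes (RMDPs).

- Theorems 1 and 2 below imply Theorems 1 and 3 of Shi and Chi (2022), for every uncertainty level $\sigma>0$. The penalties, the concentrability coefficient and the burn-in conditions are unchanged, and all constants are explicit.
- The squared logarithm in their sample complexity becomes a single logarithm, and the finite-horizon guarantee holds with or without subsampling.
- For $\sigma<1$, a smaller penalty removes the factor $1/\sigma$ from both bounds (Corollary 1).

The only outside facts used in the analysis are the convexity of the KL divergence and the Chernoff bound. Table 1 compares the two proofs. The minimax lower bounds of Shi and Chi are separate results and are not revisited.

| Task | Shi and Chi (2022) | This paper |
|---|---|---|
| Error of one robust update | duality, range of the multiplier, three cases, essential infima | one mixture (Lemma 1) |
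| Size of the penalty | separate bounds on visit counts and smallest probabilities | one Chernoff bound (Lemma 2) |
| Dependence within episodes | equivalence to an independent dataset | not needed |
| Dependence across iterations | auxiliary RMDPs, their fixed points, an $\varepsilon$-net | not needed |

*Table 1: Ingredients of the two proofs.*

### 1.3 Related works

**Offline RL.** The route from pessimism to a single-policy guarantee follows Jin et al. (2021) and Rashidinejad et al. (2021). Clipped concentrability, the summation in Lemma 3 and two-fold subsampling come from Li et al. (2024). We keep this outline, together with Shi and Chi's idea of running the optimal policy under the kernel that is worst for the *estimated* values. Blanchet et al. (2023) and Wang, Sun and Zou (2024) study robust offline RL with different algorithms. The latter absorb the estimation error into a single larger uncertainty set, an idea related to the ball inclusion above.

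**Distributionally robust RL.** Entrywise relative error already appears in Shi and Chi (2022, Appendix B.2), where it bounds a term of the dual objective. That inequality is uniform in the value function, although their analysis does not exploit the uniformity.

With a generative model, Wang, Si, Blanchet and Zhou (2023) and Chen et al. (2025) analyze the dual functional to obtain bounds that stay finite as $\sigma\to0$. Lu et al. (2026) give perturbation bounds that are uniform over value functions, and Wang, Deng, Bastian and Zou (2026) obtain sharper rates through a variance analysis. These works involve neither partial coverage nor a data-driven penalty.

Uniform and radius-free perturbation bounds are therefore known, and we claim no priority for them. Restoring feasibility by mixing with a strictly feasible point is also classical (Robinson, 1975). Our contribution is to combine this device with the observation on counts into a complete elementary proof of the offline theorems.

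### 1.4 Notation and paper organization

The state and action spaces $\mathcal S$ and $\mathcal A$ are finite, $S=|\mathcal S|$, and $\Delta(\mathcal S)$ is the set of distributions on $\mathcal S$, written as row vectors. Vector inequalities are entrywise. We write $\min^+x$ for the smallest positive entry of $x$, and $V(\rho)=\sum_s\rho(s)V(s)$.

Fix $\sigma>0$ and $\delta\in(0,1)$. For $p\in\Delta(\mathcal S)$, let

$$
\mathcal U^\sigma(p)=\{q\in\Delta(\mathcal S):\mathsf{KL}(q\,\|\,p)\le\sigma\},
\qquad
F_p(V)=\min_{q\in\mathcal U^\sigma(p)}qV .
$$

The minimum is attained because the ball is compact. An unvisited state-action pair has the zero vector as its empirical transition row. For such rows we set $F_0\equiv0$, as Shi and Chi do.

Section 2 sets up the finite-horizon problem, and Section 3 states the algorithm and its guarantee. Section 4 treats the discounted setting, and Section 5 concludes. All proofs are in the appendix.

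## 2 Problem formulation: finite-horizon RMDPs

### 2.1 Robust value functions

Let $H$ be the horizon, $r_h(s,a)\in[0,1]$ the known rewards, and $P^0$ the nominal kernel, with rows $P^0_{h,s,a}\in\Delta(\mathcal S)$. The uncertainty set $\mathcal U^\sigma(P^0)$ consists of all kernels $P$ with $P_{h,s,a}\in\mathcal U^\sigma(P^0_{h,s,a})$ for every $(h,s,a)$. For a policy $\pi$, define

$$
V_h^{\pi,P}(s)=\mathbb E_{\pi,P}\Big[\sum_{t=h}^H r_t(s_t,a_t)\,\Big|\,s_h=s\Big],
\qquad
V_h^{\pi,\sigma}(s)=\inf_{P\in\mathcal U^\sigma(P^0)}V_h^{\pi,P}(s).
$$

Let $\pi^\star$ be a deterministic optimal robust policy (Iyengar, 2005; Nilim and El Ghaoui, 2005), and put $V^{\star,\sigma}=V^{\pi^\star,\sigma}$. Fix an initial distribution $\rho$. We write $d_h^{\star,P}$ for the law of $s_h$, or of $(s_h,a_h)$, under $\rho$, $\pi^\star$ and $P$.

### 2.2 Offline data and coverage

The dataset consists of $K\ge2$ independent episodes generated under $P^0$ by a Markov behavior policy $\pi^{\mathsf b}$ from some initial distribution. Let $d_h^{\mathsf b}(s)$ and $d_h^{\mathsf b}(s,a)$ be its occupancy distributions. Call $(h,s,a)$ *covered* if $d_h^{\mathsf b}(s,a)>0$.

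**Assumption 1** (Robust single-policy clipped concentrability). There is a finite $C^\star_{\mathsf{rob}}$ such that, for all $(h,s,a)$ and all $P\in\mathcal U^\sigma(P^0)$,

$$
\min\{d_h^{\star,P}(s,a),\,1/S\}\le C^\star_{\mathsf{rob}}\,d_h^{\mathsf b}(s,a).
$$

## 3 Algorithm and theory: finite-horizon RMDPs

### 3.1 The empirical nominal MDP

The algorithm takes a collection $\mathcal D_0$ of transitions, formed in either of two ways.

- *Full data.* Keep every transition.
- *Two-fold subsampling*, as used by Shi and Chi. Split the episodes into a main and an auxiliary half, each of size $K/2$. Let $N_h^{\mathsf{main}}(s)$ and $N_h^{\mathsf{aux}}(s)$ count their visits to $s$ at step $h$. From the main transitions leaving $s$ at step $h$, keep a uniformly random subset of size

$$
k_h(s)=\min\Big\{N_h^{\mathsf{main}}(s),\ \max\Big\{N_h^{\mathsf{aux}}(s)-10\sqrt{N_h^{\mathsf{aux}}(s)\log\tfrac{HS}{\delta}},\ 0\Big\}\Big\},
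$$

rounded to an integer in either direction.

Let $n_{h,s,a}(s')$ be the number of transitions $(h,s,a,s')$ in $\mathcal D_0$, and let $N_h(s,a)=\sum_{s'}n_{h,s,a}(s')$. Set $\widehat P^0_{h,s,a}=n_{h,s,a}/N_h(s,a)$ if $N_h(s,a)>0$, and $\widehat P^0_{h,s,a}=0$ otherwise.

### 3.2 The DRVI-LCB algorithm

Let $\iota=\log(KHS/\delta)$. The penalty is

$$
b_h(s,a)=\min\Bigg\{c_{\mathrm b}\frac H\sigma\sqrt{\frac{\iota}{N_h(s,a)\,\min^+\widehat P^0_{h,s,a}}},\ H\Bigg\},
\tag{1}
$$

with $b_h(s,a)=H$ if $N_h(s,a)=0$. Starting from $\widehat V_{H+1}=0$, the algorithm computes, for $h=H,\dots,1$,

$$
\widehat Q_h(s,a)=\max\Big\{r_h(s,a)+F_{\widehat P^0_{h,s,a}}(\widehat V_{h+1})-b_h(s,a),\ 0\Big\},
\qquad
\widehat V_h(s)=\max_a\widehat Q_h(s,a).
\tag{2}
$$

It returns a greedy policy $\widehat\pi_h(s)\in\arg\max_a\widehat Q_h(s,a)$.

Shi and Chi evaluate (2) through the identity $F_p(V)=\sup_{\lambda>0}\{-\lambda\log(p\,e^{-V/\lambda})-\lambda\sigma\}$ of Hu and Hong (2013). This is a way to compute the same update, and our analysis does not use it.

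### 3.3 Performance guarantees

The guarantee involves three quantities:

$$
P^\star_{\mathsf{min}}=\min_{h,s}\ {\min}^+P^0_{h,s,\pi_h^\star(s)},
\qquad
P^{\mathsf b}_{\mathsf{min}}=\min_{(h,s,a)\text{ covered}}{\min}^+P^0_{h,s,a},
\qquad
d^{\mathsf b}_{\mathsf{min}}=\min_{(h,s,a)\text{ covered}}d_h^{\mathsf b}(s,a).
$$

**Theorem 1.** *Suppose that Assumption 1 holds, $c_{\mathrm b}\ge7$, and*

$$
K\ge\frac{1600\log(KHS/\delta)}{d^{\mathsf b}_{\mathsf{min}}P^{\mathsf b}_{\mathsf{min}}}.
\tag{3}
$$

*For either choice of $\mathcal D_0$, with probability at least $1-\delta$,*

$$
V_1^{\star,\sigma}(\rho)-V_1^{\widehat\pi,\sigma}(\rho)
\le16c_{\mathrm b}\frac{H^2}{\sigma}\sqrt{\frac{SC^\star_{\mathsf{rob}}\log(KHS/\delta)}{P^\star_{\mathsf{min}}K}}.
\tag{4}
$$

The proof is in Appendix B. Since $K\ge2$, condition (3) gives $K\ge1600\log2$, and hence $\iota\ge1$. Thus (4) implies Theorem 1 of Shi and Chi (2022), which has $\log^2(KHS/\delta)$ under the square root. In particular, once (3) holds, an $\varepsilon$-optimal robust policy is obtained from

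$$
KH=\widetilde O\Big(\frac{SC^\star_{\mathsf{rob}}H^5}{P^\star_{\mathsf{min}}\sigma^2\varepsilon^2}\Big)
$$

samples, where $\widetilde O$ hides logarithmic factors.

## 4 Robust offline RL for discounted RMDPs

### 4.1 Model and data collection

Now let rewards, kernels and policies be stationary. Let $\gamma\in[0,1)$ be the discount factor, and put $B=1/(1-\gamma)$. Define

$$
V^{\pi,P}(s)=\mathbb E_{\pi,P}\Big[\sum_{t\ge0}\gamma^tr(s_t,a_t)\,\Big|\,s_0=s\Big],
\qquad
d^{\star,P}(s)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P(s_t=s\mid s_0\sim\rho,\pi^\star,P),
$$

and $d^{\star,P}(s,a)=d^{\star,P}(s)\mathbf 1\{a=\pi^\star(s)\}$.

The data are $N\ge2$ independent transitions $(s,a,s')$ with $(s,a)\sim d^{\mathsf b}$ and $s'\sim P^0_{s,a}$, all of which are kept. The remaining notation of Sections 2 and 3 carries over with the index $h$ dropped.

**Assumption 2.** There is a finite $C^\star_{\mathsf{rob}}$ such that $\min\{d^{\star,P}(s,a),1/S\}\le C^\star_{\mathsf{rob}}\,d^{\mathsf b}(s,a)$ for all $(s,a)$ and all $P\in\mathcal U^\sigma(P^0)$.

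### 4.2 DRVI-LCB for discounted RMDPs

Let $L=\log\frac{2(1+\sigma)N^3S}{(1-\gamma)\delta}$. Shi and Chi use the penalty

$$
b(s,a)=\min\Bigg\{c_{\mathrm b}\frac B\sigma\sqrt{\frac{L}{N(s,a)\,\min^+\widehat P^0_{s,a}}}+\frac{4B}{\sigma N},\ B\Bigg\}+\frac2{\sigma N},
\tag{5}
$$

where the minimum is read as $B$ if $N(s,a)=0$. Starting from $\widehat V_0=0$, the algorithm computes, for $m=1,\dots,M$,

$$
\widehat Q_m(s,a)=\max\Big\{r(s,a)+\gamma F_{\widehat P^0_{s,a}}(\widehat V_{m-1})-b(s,a),\ 0\Big\},
\qquad
\widehat V_m(s)=\max_a\widehat Q_m(s,a).
\tag{6}
$$

It returns a policy $\widehat\pi$ that is greedy for $\widehat Q_M$. As in the original analysis, the number of iterations $M\ge1$ satisfies

$$
\gamma^M\le\frac{1-\gamma}{\sigma N}.
\tag{7}
$$

### 4.3 Performance guarantees

**Theorem 2.** *Suppose that Assumption 2 and (7) hold, $c_{\mathrm b}\ge7$, and*

$$
N\ge\frac{12\log(NS/\delta)}{d^{\mathsf b}_{\mathsf{min}}P^{\mathsf b}_{\mathsf{min}}}.
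\tag{8}
$$

*With probability at least $1-\delta$,*

$$
V^{\star,\sigma}(\rho)-V^{\widehat\pi,\sigma}(\rho)
\le\frac{8c_{\mathrm b}}{\sigma(1-\gamma)^2}\sqrt{\frac{SC^\star_{\mathsf{rob}}L}{P^\star_{\mathsf{min}}N}}.
\tag{9}
$$

The proof is in Appendix C. Since $L\ge1$, this implies Theorem 3 of Shi and Chi (2022), which has $L^2$ in place of $L$.

The growth of (4) and (9) as $\sigma\to0$ comes only from the size of the penalty, as the following result shows. It is proved in Appendix D.

**Corollary 1.** *Keep the uncertainty sets unchanged. Theorems 1 and 2 remain true if each denominator $\sigma$ in (1), (4), (5), (7) and (9) is replaced by $\max\{1,\sigma\}$.*

## 5 Conclusion

After the burn-in, every transition count is close to its mean in relative terms. The guarantees for DRVI-LCB follow from this event by convexity and by unrolling two inequalities. Two questions lie beyond this argument.

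- *Sharper rates.* Can the variance-dependent bounds of Wang, Deng, Bastian and Zou (2026) be extended to partial coverage with a similarly short proof?
- *Smaller burn-in.* Can the burn-in be made to depend only on the pairs that the optimal policy can reach?

## A Preliminaries

We use two textbook facts. First, $\mathsf{KL}(q\,\|\,p)$ is jointly convex in $(q,p)$ (Cover and Thomas, 2006, Theorem 2.7.2). Second, a binomial variable $X$ with mean $\mu$ obeys the Chernoff bound (Mitzenmacher and Upfal, 2005, Corollary 4.6)

$$
\mathbb P(|X-\mu|>t\mu)\le2e^{-t^2\mu/3},\qquad 0<t<1.
\tag{10}
$$

In this appendix, $B$, $\iota$ and $L$ are arbitrary positive numbers.

### A.1 Moving the center of a KL ball

**Lemma 1.** *Let $p,p'\in\Delta(\mathcal S)$ and $\eta>0$ satisfy $p\le e^\eta p'$. Then, for all $V\in[0,B]^S$,*

$$
F_{p'}(V)\le F_p(V)+\eta B/\sigma .
$$

*Proof.* Let $q$ attain $F_p(V)$. Then

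$$
\mathsf{KL}(q\,\|\,p')=\mathsf{KL}(q\,\|\,p)+\sum_{s:\,q(s)>0}q(s)\log\frac{p(s)}{p'(s)}\le\sigma+\eta .
$$

By convexity, the mixture $q'=\frac{\sigma}{\sigma+\eta}\,q+\frac{\eta}{\sigma+\eta}\,p'$ satisfies $\mathsf{KL}(q'\,\|\,p')\le\sigma$. Hence $F_{p'}(V)\le q'V\le qV+\eta B/\sigma$. ∎

### A.2 Concentration of transition counts

**Lemma 2.** *Let $p\in\Delta(\mathcal S)$, $c_{\mathrm b}\ge7$, $L\ge\iota$ and $\nu\ge12\iota/\min^+p$. Let $n$ be a random vector in which each entry $n(s')$ is binomial with mean $\nu p(s')$. With probability at least $1-2Se^{-\iota}$, we have $n\neq0$, and $\widehat p=n/\|n\|_1$ satisfies*

$$
\sup_{V\in[0,B]^S}\big|F_{\widehat p}(V)-F_p(V)\big|
\ \le\ c_{\mathrm b}\frac B\sigma\sqrt{\frac{L}{\|n\|_1\min^+\widehat p}}
\ \le\ c_{\mathrm b}\frac B\sigma\sqrt{\frac{2L}{\nu\min^+p}}.
\tag{11}
$$

*Proof.* Put $\mu=\nu\min^+p$ and $t=\sqrt{3\iota/\mu}\le\frac12$. Entries of $n$ with mean zero vanish, and all others have mean at least $\mu$. By (10), with probability at least $1-2Se^{-\iota}$,

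$$
(1-t)\nu p\le n\le(1+t)\nu p.
\tag{12}
$$

On this event $n$ and $p$ have the same support, and

$$
\|n\|_1\,{\min}^+\widehat p={\min}^+n\in[\mu/2,\ 3\mu/2].
$$

This gives the second inequality in (11).

Summing (12) shows that $\|n\|_1$ lies between $(1-t)\nu$ and $(1+t)\nu$. So $\widehat p$ and $p$ agree entrywise up to the factor $\frac{1+t}{1-t}\le e^{3t}$. Lemma 1, applied in both directions, bounds the supremum in (11) by $3tB/\sigma$. Finally, $3t\le3\sqrt{4.5\,\iota/\min^+n}\le7\sqrt{L/\min^+n}$. ∎

### A.3 Averaging under clipped concentrability

**Lemma 3.** *Let $d\in\Delta(\mathcal S)$, $C>0$ and $w\ge0$ satisfy $\min\{d(s),1/S\}\le Cw(s)$ for all $s$. Then $w>0$ on the support of $d$, and*

$$
\sum_{s:\,d(s)>0}\frac{d(s)}{\sqrt{w(s)}}\le2\sqrt{SC}.
$$

*Proof.* Positivity is immediate. Each term is at most $\sqrt C\big(\sqrt{d(s)}+\sqrt S\,d(s)\big)$, and $\sum_s\sqrt{d(s)}\le\sqrt S$ by the Cauchy-Schwarz inequality. ∎

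## B Analysis: finite-horizon RMDPs

This appendix proves Theorem 1. Recall that $\iota=\log(KHS/\delta)\ge1$.

**Step 1: controlling the error and the penalty.** We claim that, with probability at least $1-\delta$,

$$
\big|F_{\widehat P^0_{h,s,a}}(V)-F_{P^0_{h,s,a}}(V)\big|\le b_h(s,a)
\qquad\text{for all }(h,s,a)\text{ and all }V\in[0,H]^S,
\tag{13}
$$

$$
b_h(s,a)\le4c_{\mathrm b}\frac H\sigma\sqrt{\frac{\iota}{K\,d_h^{\mathsf b}(s,a)\min^+P^0_{h,s,a}}}
\qquad\text{for all covered }(h,s,a).
\tag{14}
$$

Both values of $F$ in (13) lie in $[0,H]$. So (13) is automatic when $b_h(s,a)=H$, which includes every uncovered triple.

Fix a covered triple. By (1) and (3), both claims follow from Lemma 2 with $n=n_{h,s,a}$, $p=P^0_{h,s,a}$, $B=H$ and $L=\iota$, provided that the counts are binomial with some $\nu\ge Kd_h^{\mathsf b}(s,a)/8$. We check this for each dataset.

- *Full data.* Each of the $K$ independent episodes has exactly one transition at step $h$. The counts are therefore binomial with $\nu=Kd_h^{\mathsf b}(s,a)$.

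- *Subsampled data.* Condition on the auxiliary half, on the step-$h$ states of the main half, and on the indices retained at step $h$. This fixes $k_h(s)$. By the Markov property, the retained pairs $(a',s')$ leaving $s$ are i.i.d. with law $\pi_h^{\mathsf b}(a'\mid s)P^0_{h,s,a'}(s')$. So the counts are conditionally binomial with $\nu=k_h(s)\,\pi_h^{\mathsf b}(a\mid s)$, and Lemma 2 applies conditionally whenever $k_h(s)\ge x/8$, where $x=Kd_h^{\mathsf b}(s)\ge1600\iota$.

  Both $N_h^{\mathsf{main}}(s)$ and $N_h^{\mathsf{aux}}(s)$ are binomial with mean $x/2$. By (10) with $t=1/3$, both are at least $x/3\ge400\iota$, except with probability at most $4e^{-\iota}$. The term subtracted in the definition of $k_h(s)$ is then at most $N_h^{\mathsf{aux}}(s)/2$, so $k_h(s)\ge x/6-1\ge x/8$.

Each covered triple thus fails with probability at most $(2S+4)e^{-\iota}\le6\delta/(KH)$. There are at most $H/d^{\mathsf b}_{\mathsf{min}}\le KH/1600$ covered triples, so a union bound proves the claim. The rest of the proof is deterministic.

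**Step 2: bounding the estimated value from both sides.** Backward induction in (2) gives $0\le\widehat V_h\le H-h+1$. Since (13) holds for all $V$ simultaneously, we may take $V=\widehat V_{h+1}$ and obtain

$$
r_h(s,a)+F_{P^0_{h,s,a}}(\widehat V_{h+1})-2b_h(s,a)
\ \le\ \widehat Q_h(s,a)\ \le\
r_h(s,a)+F_{P^0_{h,s,a}}(\widehat V_{h+1}).
\tag{15}
$$

The truncation at zero in (2) preserves the upper bound because its right-hand side is nonnegative.

Take any $P\in\mathcal U^\sigma(P^0)$. At $a=\widehat\pi_h(s)$, the upper bound in (15) gives

$$
\widehat V_h(s)\le r_h(s,a)+P_{h,s,a}\widehat V_{h+1}.
$$

Unrolling over $h$ yields $\widehat V_1\le V_1^{\widehat\pi,P}$. As $P$ was arbitrary, $\widehat V_1\le V_1^{\widehat\pi,\sigma}$.

Next, choose $\widetilde P\in\mathcal U^\sigma(P^0)$ row by row so that $\widetilde P_{h,s,a}\widehat V_{h+1}=F_{P^0_{h,s,a}}(\widehat V_{h+1})$. At $a=\pi_h^\star(s)$, the lower bound in (15) gives

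$$
\widehat V_h(s)\ge r_h(s,a)-2b_h(s,a)+\widetilde P_{h,s,a}\widehat V_{h+1}.
$$

Unrolling this inequality and using $V_1^{\star,\sigma}\le V_1^{\pi^\star,\widetilde P}$, we get

$$
V_1^{\star,\sigma}(\rho)-V_1^{\widehat\pi,\sigma}(\rho)
\le V_1^{\pi^\star,\widetilde P}(\rho)-\widehat V_1(\rho)
\le2\sum_{h=1}^H\sum_sd_h^{\star,\widetilde P}(s)\,b_h\big(s,\pi_h^\star(s)\big).
\tag{16}
$$

**Step 3: summing the penalties using concentrability.** Assumption 1 holds for every kernel in the uncertainty set, including the data-dependent $\widetilde P$. Apply Lemma 3 with $d=d_h^{\star,\widetilde P}$ and $w(s)=d_h^{\mathsf b}(s,\pi_h^\star(s))$. It shows that only covered triples contribute to (16), and together with (14) it gives

$$
\sum_sd_h^{\star,\widetilde P}(s)\,b_h\big(s,\pi_h^\star(s)\big)
\le8c_{\mathrm b}\frac H\sigma\sqrt{\frac{SC^\star_{\mathsf{rob}}\,\iota}{P^\star_{\mathsf{min}}K}}.
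$$

Substituting into (16) proves (4). ∎

## C Analysis: discounted RMDPs

This appendix proves Theorem 2 in the same three steps. Here $B=1/(1-\gamma)$ and $\iota=\log(NS/\delta)\le L$. Since $N\ge2$, condition (8) gives $N\ge12\log2$, and hence $\iota\ge1$.

**Step 1: controlling the error and the penalty.** Each count $n_{s,a}(s')$ is binomial with mean $Nd^{\mathsf b}(s,a)P^0_{s,a}(s')$. By (8), Lemma 2 applies to every covered pair with $\nu=Nd^{\mathsf b}(s,a)$, and its failure probability is at most $2\delta/N$. There are at most $1/d^{\mathsf b}_{\mathsf{min}}\le N/12$ covered pairs. So, with probability at least $1-\delta$,

$$
\big|F_{\widehat P^0_{s,a}}(V)-F_{P^0_{s,a}}(V)\big|\le b(s,a)
\qquad\text{for all }(s,a)\text{ and all }V\in[0,B]^S,
\tag{17}
$$

$$
b(s,a)\le c_{\mathrm b}\frac B\sigma\sqrt{\frac{2L}{N\,d^{\mathsf b}(s,a)\min^+P^0_{s,a}}}+\frac{6B}{\sigma N}
\qquad\text{for all covered }(s,a).
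\tag{18}
$$

As before, (17) is automatic when $b(s,a)\ge B$, which includes every uncovered pair.

**Step 2: bounding the estimated value from both sides.** Every map $F_p$, including $F_0$, is monotone and $1$-Lipschitz in $\|\cdot\|_\infty$, and vanishes at $V=0$. Starting from $\widehat V_0=0\le\widehat V_1\le1$, induction in (6) gives

$$
0\le\widehat V_{m-1}\le\widehat V_m\le B,
\qquad
\|\widehat V_m-\widehat V_{m-1}\|_\infty\le\gamma^{m-1}.
$$

Apply (17) with $V=\widehat V_{M-1}$, and use these relations to pass from $\widehat V_{M-1}$ to $\widehat V_M$:

$$
r(s,a)+\gamma F_{P^0_{s,a}}(\widehat V_M)-2b(s,a)-\gamma^M
\ \le\ \widehat Q_M(s,a)\ \le\
r(s,a)+\gamma F_{P^0_{s,a}}(\widehat V_M).
\tag{19}
$$

For any $P\in\mathcal U^\sigma(P^0)$ and $a=\widehat\pi(s)$, the upper bound gives $\widehat V_M(s)\le r(s,a)+\gamma P_{s,a}\widehat V_M$. Unrolling yields $\widehat V_M\le V^{\widehat\pi,P}$, since the remainder after $j$ steps is at most $\gamma^jB\to0$. Hence $\widehat V_M\le V^{\widehat\pi,\sigma}$.

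Choose $\widetilde P\in\mathcal U^\sigma(P^0)$ with $\widetilde P_{s,a}\widehat V_M=F_{P^0_{s,a}}(\widehat V_M)$ for all $(s,a)$. At $a=\pi^\star(s)$, the lower bound gives

$$
\widehat V_M(s)\ge r(s,a)-2b(s,a)-\gamma^M+\gamma\widetilde P_{s,a}\widehat V_M .
$$

Unrolling again,

$$
V^{\star,\sigma}(\rho)-V^{\widehat\pi,\sigma}(\rho)
\le V^{\pi^\star,\widetilde P}(\rho)-\widehat V_M(\rho)
\le B\gamma^M+2B\sum_sd^{\star,\widetilde P}(s)\,b\big(s,\pi^\star(s)\big).
\tag{20}
$$

**Step 3: summing the penalties using concentrability.** Use (7), (18), and Lemma 3 with $d=d^{\star,\widetilde P}$ and $w(s)=d^{\mathsf b}(s,\pi^\star(s))$. The right-hand side of (20) is then at most

$$
\frac{B^2}{\sigma}\Bigg(\frac{13}{N}+4\sqrt2\,c_{\mathrm b}\sqrt{\frac{SC^\star_{\mathsf{rob}}L}{P^\star_{\mathsf{min}}N}}\Bigg).
$$

Some state has $d^{\star,\widetilde P}(s)\ge1/S$, so Assumption 2 forces $SC^\star_{\mathsf{rob}}\ge1$. The last square root is therefore at least $1/N$. Since $13+4\sqrt2\,c_{\mathrm b}\le8c_{\mathrm b}$ for $c_{\mathrm b}\ge7$, this proves (9). ∎

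## D Analysis: small uncertainty levels

This appendix proves Corollary 1, and is not needed for the two theorems. Lemma 1 is the only place where the denominator $\sigma$ is tied to the radius of the balls. It therefore suffices to show that its hypothesis also implies $F_{p'}(V)\le F_p(V)+\eta B$.

Since $p\le e^\eta p'$, we can write $p'=e^{-\eta}p+(1-e^{-\eta})u$ for some $u\in\Delta(\mathcal S)$. Let $q$ attain $F_p(V)$, and set $q'=e^{-\eta}q+(1-e^{-\eta})u$. Joint convexity gives $\mathsf{KL}(q'\,\|\,p')\le e^{-\eta}\,\mathsf{KL}(q\,\|\,p)\le\sigma$. Hence

$$
F_{p'}(V)\le q'V\le qV+(1-e^{-\eta})B\le F_p(V)+\eta B.
$$

Thus Lemma 1 holds with denominator $\max\{1,\sigma\}$. Lemma 2 and Appendices B and C then hold line by line with the same replacement. ∎
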